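# LOWER BOUNDS FOR PREDICTOR-CORRECTOR METHODS WITHOUT STRONG SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a solution of a parametric nonlinear program satisfies the second-order sufficient condition (SOSC) but not its strong form, the predictor need not be unique. Kungurtsev and Diehl handle this by enumerating subsets of the weakly active constraints and correcting the resulting predictors. We show that in the worst case no method can avoid such an enumeration. We consider problems with $m$ nonnegativity constraints, Lipschitz second derivatives, and a unique continuous path of KKT points. The quadratic model at the known initial solution has least-squares form, and its predictors fill a polytope $P$ of dimension at least two that contains a positive vector. Suppose that the SOSC holds along the path with a fixed modulus determined by the model. For a step of length $h$, every deterministic or randomized method that makes fewer second-order evaluations than $P$ has vertices then has a worst-case expected residual of order at least $h^2$, which is the order of the uncorrected predictor. One evaluation per vertex gives $O(h^4)$. The number of vertices can be of order $((1+\sqrt5)/2)^m/\sqrt m$. If the SOSC holds at every point but no common modulus is imposed, no bounded number of evaluations improves on the order $h^2$, even with three variables.

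**Key words.** Parametric nonlinear programming, predictor-corrector methods, SQP methods, weakly active constraints, second-order sufficient conditions, evaluation complexity, lower bounds.

**AMS subject classifications.** 65K05, 65Y20, 90C30, 90C31, 90C60

## 1. Introduction

Model predictive control and the tuning of engineering designs produce sequences of nonlinear programs, each a small perturbation of the last. Path-following methods treat such a sequence by predicting the next solution from derivatives at the current one and then correcting the prediction. They are attractive because a short step ought to need very few evaluations of the problem functions.

Kungurtsev and Diehl [13] give two methods of this kind. The first assumes strong second-order sufficiency and solves one quadratic program (QP) per step. The second assumes only ordinary second-order sufficiency. It seeks a predictor for every subset of the weakly active constraints and runs a corrector from each predictor that passes a residual test. The authors note that the work appears to be exponential, although it can be done in parallel. We ask whether a better method could reduce this work, at least when the path is known not to branch.

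The problems in [13] have general constraints $c(x,t)\ge 0$. For lower bounds it is enough to consider

$$\underset{x\in\mathbb R^m}{\text{minimize}}\ \ f(x,t)\qquad\text{subject to}\quad x\ge 0, \tag{1.1}$$

with $t\in[0,1]$. The linear independence constraint qualification (LICQ) holds at every feasible point. We write $\nabla f$ and $\nabla^2 f$ for derivatives in $x$ and use the optimality residual of [13],

$$\eta(x,y,t)=\left\|\begin{pmatrix}\nabla f(x,t)-y\\ \min(x,y)\end{pmatrix}\right\|.$$

A pair $(x^*,y^*)$ is a *KKT pair* at $t$ if $\eta(x^*,y^*,t)=0$.

**Definition 1.1. (Second-order sufficient conditions)** *A KKT pair satisfies the* SOSC with modulus $\mu>0$ *if $d^T\nabla^2f(x^*,t)d\ge\mu\|d\|^2$ for all $d$ such that $[d]_i=0$ when $[y^*]_i>0$, and $[d]_i\ge0$ when $[x^*]_i=[y^*]_i=0$. It satisfies the* SOSC *if this holds for some $\mu>0$. The* strong condition (SSOSC) *is obtained by dropping the restrictions $[d]_i\ge 0$.*

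**Assumption 1.1.** *The function $f$ is twice continuously differentiable on $\mathbb R^m\times[0,1]$, and its Hessian with respect to $(x,t)$ has Lipschitz constant $1$. For every $t$, problem (1.1) has exactly one KKT pair $(x^*,y^*)(t)$. This pair is continuous in $t$ and satisfies the SOSC, and $(x^*,y^*)(0)=(0,0)$.*

All $m$ constraints are thus weakly active at $t=0$. The solutions form a single arc with no dead end, and the multiplier is unique and continuous. Such problems lie within the setting of [13, Sections 5 and 6].

**Definition 1.2. (Method)** *An* evaluation *at $(x,t)$ returns $f$ and all its first and second derivatives with respect to $(x,t)$. A* method with $N$ evaluations *is given a step length $h\in(0,1]$, the exact solution at $t=0$, and a free evaluation at $(0,0)$. It makes at most $N$ further evaluations, anywhere in $\mathbb R^m\times[0,1]$, and returns an estimate $(x,y)$ of the solution at $t=h$. Its choices may be any measurable functions of the earlier answers and of a random seed.*

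Arithmetic is free, as is the solution of any subproblem built from the answers. The definition therefore covers SQP and stabilized SQP with any active set estimate and any strategy for subdividing the step.

Section 2 describes the predictors and two classes of problems. Section 3 constructs problems whose solution path is hidden, and Section 4 proves the lower bounds. Section 5 states an enumeration method, and Section 6 shows that it is optimal in the first class and gives an upper bound for the second. Section 7 presents examples and Section 8 lists what remains open.

### 1.1. Previous work

Under the LICQ and the SSOSC the KKT system is strongly regular [17], and Euler-Newton continuation tracks its solution with error $O(h^4)$ [6]. Robinson [18] showed that under the SOSC a perturbed problem may have several nearby solutions. The path-following analyses of Kungurtsev and Jäschke [14] and Kungurtsev [12] allow dependent constraint gradients but rely on strong second-order conditions.

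Several known lower bounds concern other costs. A parametric convex QP can have exponentially many breakpoints [8], and the active-set method can take exponentially many pivots [2]. Finding a KKT point of a nonconvex QP is CLS-complete [7]. Quadratic examples cannot give lower bounds on evaluations, because one evaluation reveals all of their data.

The closest work is on the query complexity of local search, fixed points and stationary points. The idea of placing the solution at the end of a hidden path goes back to Aldous [1], Hirsch, Papadimitriou and Vavasis [9], and Vavasis [20], and we use it here. Later lower bounds include [3, 4, 10, 11], with recent work on fixed dimension and higher-order smoothness in [21, 22, 23]. Su, Zhang and Zhao [19] give an exponential first-order lower bound for locating a unique saddle point. Our comparison of a true run with an idealized one is also a standard argument; see, e.g., [4].

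These papers give rates, in the tolerance or the dimension, for solving a single problem. We do not improve their exponents. The question raised by [13] needs a different construction. The problem must be hard at every $t>0$, however close to an exactly known solution, and the SOSC must hold along the whole path.

**Contribution:** We treat problems satisfying Assumption 1.1 whose initial quadratic model is a least-squares function as in Assumption 2.1. When the SOSC has the fixed modulus of Section 2.2, we determine exactly how many evaluations are needed to improve the order of the predictor's residual. The answer is the number of vertices of the polytope of predictors (Corollary 6.1). In a well-conditioned family with even $m\ge16$, merely halving the warm-start error with probability $1/2$ takes $2^{m/2-2}$ evaluations (Corollary 7.1). Without a common modulus, the worst-case cost of reaching a residual $\epsilon\le h^2$ lies, for small $h$, between the orders $(h^2/\epsilon)^{1/7}$ and $(h^2/\epsilon)^{3/2}$ (Theorems 4.2 and 6.2). In all the hard problems the primal path is a line segment, and strict complementarity and the SSOSC hold for every $t>0$.

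### 1.2. Notation

We write $[v]_i$ for a component, $[v]_{\mathcal S}$ for a subvector, and $[M]_{\mathcal S}$ for a principal submatrix. The set $\operatorname{supp}v$ indexes the nonzero components of $v$. Norms are Euclidean or induced, and $\angle(\cdot,\cdot)\in[0,\pi]$ is the angle between nonzero vectors. Unless stated otherwise, $C$, $\kappa$ and the constants in $O(\cdot)$ depend only on the data $(A,b)$ introduced below. The constants $C$ and $\kappa$ are positive and may change from line to line unless they carry a subscript.

## 2. Predictors at a weakly active solution

Let $H=\nabla^2f(0,0)$ and $q=-\partial_t\nabla f(0,0)$. Assumption 1.1 gives

$$\|\nabla f(x,t)-Hx+tq\|\le\tfrac12(\|x\|^2+t^2). \tag{2.1}$$

For (1.1), the predictor equations of [13, Section 2.1.2] take the form

$$d\ge0,\qquad Hd-q\ge0,\qquad d^T(Hd-q)=0. \tag{2.2}$$

By (2.1), each solution $d$ yields a pair $(hd,\,h(Hd-q))$ whose residual at $t=h$ is at most $\frac12(\|d\|^2+1)h^2$. This costs no evaluation.

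The SSOSC at $t=0$ says that $H$ is positive definite, and then (2.2) has one solution. The SOSC only requires $d^THd>0$ for nonzero $d\ge0$.

### 2.1. The polytope of predictors

We take as the quadratic model

$$f_0(x,t)=\tfrac12\|Ax-tb\|^2,$$

so that $H=A^TA$ and $q=A^Tb$.

**Assumption 2.1.** *The set $P=\{u\in\mathbb R^m: u\ge0,\ Au=b\}$ is bounded, has dimension at least two, and contains a vector $z$ with positive components.*

We fix such a $z$ and let $V$ be the set of vertices of $P$. Note that $z$ lies in the relative interior of $P$ and that $\dim P=\dim\ker A$.

**Lemma 2.1.** *Under Assumption 2.1, the solution set of (2.2) is $P$. The largest possible value of $|V|$ for given $m\ge3$ is*

$$M(m)=\max_{2\le k<m}\left\{\binom{m-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{m-\lfloor k/2\rfloor-1}{\lceil k/2\rceil-1}\right\}=\Theta\!\left(\frac1{\sqrt m}\Big(\frac{1+\sqrt5}{2}\Big)^m\right).$$

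*Proof.* Conditions (2.2) characterize the minimizers of the convex function $\frac12\|Ad-b\|^2$ over $d\ge0$. These are the points of $P$.

The polytope $P$ has at most $m$ facets. Conversely, any polytope of dimension $k\ge2$ with $m$ facets is affinely isomorphic to its set of slack vectors, and that set satisfies Assumption 2.1. By the upper bound theorem [15], the expression in braces is the largest number of vertices of a $k$-dimensional polytope with at most $m$ facets, and the dual of a cyclic polytope attains it. Stirling's formula gives the stated order for $\max_j\binom{m-j}{j}$, with the maximum near $j=0.276m$, and the estimate follows. ∎

### 2.2. Problem classes

Let $\mu=\mu(A,b)$ be the largest number such that

$$\|Ad\|^2\ge\mu\|d\|^2\quad\text{whenever } d\ge0,\text{ or }\operatorname{supp}d\subseteq\operatorname{supp}v\text{ for some }v\in V. \tag{2.3}$$

Since $P$ is bounded, $\ker A$ contains no nonzero $d\ge0$. Also, a point of $P$ is a vertex exactly when the columns of $A$ in its support are independent. Hence $\mu>0$.

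**Definition 2.1.** *Let $(A,b)$ satisfy Assumption 2.1. The class $\mathcal F(A,b)$ consists of the functions that satisfy Assumption 1.1 and agree with $f_0$ to second order at $(0,0)$. The subclass $\mathcal F_\mu(A,b)$ consists of those for which the SOSC holds with modulus $\mu(A,b)$ at every $t\in[0,1]$.*

A method may depend on $A$ and $b$.

## 3. Problems with a hidden solution path

Let Assumption 2.1 hold. In the variable $u=x/t$, the model is $t^2Q(u)$, where $Q(u)=\frac12\|Au-b\|^2$. It is constant on $P$, so a third-order term decides which predictor is correct.

We build this term from a convex quadratic centered at $z$. We cut into it a narrow valley that descends from $z$ to a chosen point $v$ and creates no other KKT point. We then twist the valley near $z$, so that its entrance says nothing about $v$.

Let $\mathbb S$ be the unit sphere of $\ker A$, and set

$$r_0=\tfrac1{16}\min_i[z]_i,\qquad D=\max_{u\in P}\|u-z\|,\qquad \alpha=\frac1{8D}.$$

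A *target* is a point $v\in P$ with $\|v-z\|\ge8r_0$. Every vertex is a target, since it has a zero component. So is every point of $z+8r_0\mathbb S$.

The construction uses an integer $T\ge T_0$, where $T_0$ is sufficiently large in terms of $(A,b)$. No constant will depend on $T$, on $v$, or on the other choices made below.

### 3.1. A straight valley

Fix a target $v$ and a number $\iota\in\{1,2\}$. Let $[a]_i=\iota/(16\sqrt m)$ if $[v]_i=0$, and $[a]_i=0$ otherwise. Define

$$e_v=\frac{v-z}{\|v-z\|},\qquad \nu=e_v-\alpha(v-z)+a,\qquad s=\nu^T(v-z).$$

Then $a^Tv=0$ and $\|\nu-e_v\|\le\frac14$, so $6r_0\le s\le\frac54D$.

Fix a convex $C^\infty$ function $g$ with $g=0$ on $(-\infty,\frac12]$, $g'(1)=1$ and $g'(2)=2$. By convexity, $g(\tau)\ge\max(0,2\tau-4)$. Write $u-z=\sigma e_v+w$ with $w\perp e_v$, and let

$$\ell(u)=-\sigma+T^2\|w\|^2+s\,g\big(\nu^T(u-z)/s\big). \tag{3.1}$$

**Lemma 3.1.** *The function $\ell$ is convex and has the following properties.*

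*(a) $\ell(z)=0$, $\nabla\ell(v)=a-\alpha(v-z)$, and $\ell(v)<0$. The last term of (3.1) vanishes for $\|u-z\|\le\frac{12}5r_0$.*

*(b) If $\ell(u)\le r_0/2$, then $\|u-z\|\le C$ and $\|w\|\le C/T$. If also $\|u-z\|\ge r_0$, then $\angle(u-z,e_v)\le C_1/T$.*

*(c) If $\ell(u)\ge r_0/4$, then $\|u-z\|\ge\kappa/T$.*

*Proof.* Each term of (3.1) is convex and vanishes at $z$. At $v$ we have $w=0$ and the argument of $g$ is $1$. Hence $\nabla\ell(v)=\nu-e_v=a-\alpha(v-z)$. Convexity gives

$$\ell(v)\le\nabla\ell(v)^T(v-z)=-a^Tz-\alpha\|v-z\|^2<0.$$

If $\|u-z\|\le\frac{12}5r_0$, then $\nu^T(u-z)\le3r_0\le s/2$. This proves (a).

Let $\ell(u)\le r_0/2$. Since $g\ge0$, we have $T^2\|w\|^2\le\sigma+r_0/2$, and in particular $\sigma\ge-r_0/2$. If $\sigma\ge0$, then $\nu^T(u-z)\ge\frac34\sigma-\frac14\|w\|$, so

$$\ell(u)\ge\tfrac12\sigma+\|w\|^2-\tfrac12\|w\|-4s\ge\tfrac12\sigma-\tfrac1{16}-5D.$$

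Thus $|\sigma|\le C$ and $\|w\|\le C/T\le r_0/2$. If $\|u-z\|\ge r_0$, then $|\sigma|>r_0/2$, which forces $\sigma>r_0/2$. The angle is then at most $\|w\|/\sigma\le C_1/T$. This proves (b).

Finally, $\|u-z\|\le\kappa/T$ with $\kappa\le r_0$ gives $\ell(u)\le\kappa+\kappa^2$. This is less than $r_0/4$ for small $\kappa$, which proves (c). ∎

Fix a nondecreasing $C^\infty$ function $\beta$ with $\beta'=1$ on $(-\infty,r_0/4]$ and $\beta=0$ on $[r_0/2,\infty)$. Define

$$\phi^\circ(u)=\tfrac\alpha2\|u-z\|^2+\beta(\ell(u)).$$

This function is not convex. Nevertheless, from every feasible point other than $v$, one can descend toward either $v$ or $z$.

**Lemma 3.2.** *Let $\theta>0$, $F^\circ=Q+\theta\phi^\circ$, and $u\ge0$. Put $p=v$ if $\ell(u)\le r_0/4$, and $p=z$ otherwise. Then*

$$\nabla F^\circ(u)^T(u-p)\ge\theta\alpha\|u-p\|^2.$$

*Proof.* Since $Ap=b$, we have $\nabla Q(u)^T(u-p)=2Q(u)\ge0$. In the first case, Lemma 3.1(a) gives

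$$\nabla\phi^\circ(u)=\alpha(u-v)+a+\big(\nabla\ell(u)-\nabla\ell(v)\big).$$

The claim follows from $a^T(u-v)=a^Tu\ge0$ and the monotonicity of $\nabla\ell$. In the second case,

$$\nabla\phi^\circ(u)=\alpha(u-z)+\beta'(\ell(u))\nabla\ell(u),$$

where $\beta'\ge0$ and $\nabla\ell(u)^T(u-z)\ge\ell(u)-\ell(z)>0$. ∎

### 3.2. Twisting the valley

Choose $e_0,\dots,e_{T-1}\in\mathbb S$ and put $e_T=e_v$. Assume that consecutive vectors are linearly independent. Let $\Omega_j$ be the skew-symmetric matrix that vanishes on $\{e_{j-1},e_j\}^\perp$ and for which $\exp(\tau\Omega_j)e_{j-1}$, $0\le\tau\le1$, traces the shorter arc from $e_{j-1}$ to $e_j$. Then $\|\Omega_j\|\le\pi$ and $A\Omega_j=0$.

Let $r_j=(1+j/T)r_0$. Fix a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. For $r\in[r_{j-1},r_j]$, put $\tau=\zeta(T(r-r_{j-1})/r_0)$ and

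$$e(r)=\exp(\tau\Omega_j)e_{j-1},\qquad R(r)=\exp(\Omega_T)\cdots\exp(\Omega_{j+1})\exp((1-\tau)\Omega_j).$$

Extend both functions by their end values outside $[r_0,2r_0]$. They are smooth, since they are constant near each $r_j$. The matrix $R(r)$ is orthogonal and satisfies $R(r)e(r)=e_v$ and $AR(r)=A$. For $r\ge2r_0$ it is the identity. Define

$$\Psi(u)=z+R(\|u-z\|)(u-z).$$

This is a $C^\infty$ diffeomorphism, whose inverse is obtained by transposing $R$. It preserves $\|u-z\|$ and $Q(u)$, and it is the identity outside the ball of radius $2r_0$ about $z$. That ball lies in the interior of the orthant. The derivatives of $\Psi$ and $\Psi^{-1}$ of order $i=1,2,3$ are bounded by $CT^i$.

Set

$$\psi=\beta\circ\ell\circ\Psi,\qquad \phi(u)=\phi^\circ(\Psi(u))=\tfrac\alpha2\|u-z\|^2+\psi(u).$$

**Lemma 3.3.** *Let $r=\|u-z\|$.*

*(a) If $r\le r_j$ with $j<T$, then $\psi$ is determined near $u$ by $e_0,\dots,e_j$ alone.*

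*(b) If $r\ge r_0$ and $\angle(u-z,e(r))>C_1/T$, then $\psi$ vanishes near $u$.*

*Proof.* For $r\le\frac{12}5r_0$, Lemma 3.1(a) gives

$$\psi(u)=\beta\big(-\sigma+T^2(r^2-\sigma^2)\big),\qquad\text{where }\sigma=e(r)^T(u-z).$$

Up to a radius slightly larger than $r_j$, the vector $e(r)$ depends only on $e_0,\dots,e_j$. This proves (a). For (b), the angle between $\Psi(u)-z$ and $e_v$ equals that between $u-z$ and $e(r)$. Lemma 3.1(b) therefore gives $\ell(\Psi(u))>r_0/2$. ∎

**Lemma 3.4.** *Let $\theta>0$ and $F=Q+\theta\phi$. For all $u\ge0$ with $u\ne v$,*

$$\chi(u):=\sup_{p\ge0,\ p\ne u}\frac{\nabla F(u)^T(u-p)}{\|u-p\|}\ \ge\ \kappa\theta\min\{\|u-v\|,\,1/T\}.$$

*Proof.* We have $F=F^\circ\circ\Psi$. If $\|u-z\|>2r_0$, then $F=F^\circ$ near $u$, and Lemma 3.2 gives $\chi(u)\ge\theta\alpha\min\{\|u-v\|,2r_0\}$.

Otherwise $u$ and $\tilde u=\Psi(u)$ are interior to the orthant. With $p$ chosen for $\tilde u$ as in Lemma 3.2,

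$$\chi(u)=\|\nabla F(u)\|\ge\frac{\|\nabla F^\circ(\tilde u)\|}{\|(\Psi^{-1})'(\tilde u)\|}\ge\frac{\theta\alpha\|\tilde u-p\|}{\|(\Psi^{-1})'(\tilde u)\|}.$$

Note that $\|\tilde u-v\|\ge6r_0$. If $\|u-z\|\ge r_0$, then $\|\tilde u-p\|\ge r_0$ and the denominator is at most $CT$. If $\|u-z\|<r_0$, then $\Psi$ is a rigid rotation near $u$, so the denominator is $1$. In that case $\|\tilde u-p\|\ge\kappa/T$, by Lemma 3.1(c) when $p=z$. ∎

### 3.3. Statement of the problem

Let $\lambda=\kappa_0T^{-6}$, with $\kappa_0$ chosen below. Define $f(x,0)=f_0(x,0)$ and

$$f(x,t)=\tfrac12\|Ax-tb\|^2+\lambda t^3\phi(x/t)\qquad(0<t\le1). \tag{3.2}$$

With $\theta=\lambda t$ in Lemma 3.4, we have $f(tu,t)=t^2F(u)$ and $\nabla f(tu,t)=t\nabla F(u)$.

**Proposition 3.1.** *For $\kappa_0$ sufficiently small, $f\in\mathcal F(A,b)$, and its KKT pairs are*

$$x^*(t)=tv,\qquad y^*(t)=\lambda t^2a.$$

*Strict complementarity and the SSOSC hold for all $t>0$. If $v\in V$, then $f\in\mathcal F_\mu(A,b)$.*

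*Proof.* We begin with smoothness. By Lemma 3.1(b), on the set $\{\ell\le r_0/2\}$ the function $\ell$ and its first three derivatives are bounded by $C$, $CT$, $CT^2$ and $C$, respectively. Hence the derivatives of $\beta\circ\ell$ of order $i\le3$ are bounded by $CT^i$, and those of $\psi$ by $CT^{2i}$. The support of $\psi$ lies in a ball of radius $C$ about the origin.

A partial derivative of $t^3\psi(x/t)$ of order $i\le3$ has the form $t^{3-i}\tilde\psi(x/t)$. Here $\tilde\psi$ is a combination, with polynomial coefficients, of derivatives of $\psi$ of order at most $i$, so $|\tilde\psi|\le CT^6$. Thus $t^3\psi(x/t)$ extends to a $C^2$ function whose derivatives up to order two vanish at $t=0$, and its Hessian has Lipschitz constant $CT^6$.

The rest of $t^3\phi(x/t)$ is the homogeneous cubic $\frac\alpha2t\|x-tz\|^2$. So $f$ agrees with $f_0$ to second order at $(0,0)$, and its Hessian has Lipschitz constant $1$ if $\kappa_0$ is small.

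At $t=0$, a KKT point satisfies $x\ge0$ and $x^TA^TAx=0$. By (2.3), the only KKT pair is $(0,0)$, and the SOSC holds there with modulus $\mu$.

Let $t>0$. If $tu$ is a KKT point, then $\chi(u)\le0$, so $u=v$ by Lemma 3.4. Near $v$, the map $\Psi$ is the identity and $\beta'(\ell)=1$. Therefore

$$\nabla f(tv,t)=\lambda t^2a,\qquad \nabla^2f(tv,t)=A^TA+\lambda t\big(\alpha I+\nabla^2\ell(v)\big)\succ A^TA.$$

So $tv$ is a strictly complementary KKT point and the SSOSC holds. The directions in Definition 1.1 are those supported in $\operatorname{supp}v$. If $v\in V$, then (2.3) gives the modulus $\mu$. ∎

**Proposition 3.2.** *There is a constant $\kappa_1>0$ such that, for $t\in(0,1]$ and any pair $(x,y)$,*

$$\eta(x,y,t)\le\kappa_1T^{-7}t^2\quad\text{implies}\quad\|x/t-v\|\le1/T\ \text{ and }\ \ell(x/t)<r_0/4.$$

*Proof.* Write $\eta=\eta(x,y,t)$ and $\xi=\min(x,\nabla f(x,t))$, so that $\|\xi\|\le2\eta$. The vectors $\bar x=x-\xi$ and $\bar y=\nabla f(x,t)-\xi$ are nonnegative and orthogonal. The derivative bounds above give $\|\nabla^2f\|\le C$, so $\|\nabla f(\bar x,t)-\bar y\|\le C\eta$.

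Since $\bar y^T(\bar x-p)\le0$ for all $p\ge0$, it follows that $t\chi(\bar x/t)\le C\eta$. By Lemma 3.4,

$$\min\{\|\bar x/t-v\|,\,1/T\}\le\frac{C\eta}{\lambda t^2}\le\frac{C\kappa_1}T,$$

with $C$ independent of $\kappa_1$. For small $\kappa_1$ the minimum is its first argument. Since $\|x-\bar x\|\le2\eta$, we obtain $\|x/t-v\|\le C\kappa_1/T$.

Finally, (3.1) gives $\ell(u)\le\ell(v)+C\|u-v\|+T^2\|u-v\|^2$ for $\|u-v\|\le1$. As $\ell(v)<0$, both conclusions hold when $\kappa_1$ is small enough. ∎

## 4. Lower bounds

We now choose the problem at random. Let $e_0,\dots,e_{T-1}$ be uniform on $\mathbb S$, let $\iota$ be uniform on $\{1,2\}$, and draw the target in one of two ways:

- **(I)** $v$ is uniform on $V$. We then set $p_0=1/|V|$.
- **(II)** $v$ is uniform on $z+8r_0\mathbb S$. We then set $p_0=0$.

All these choices are independent. Since $\dim\ker A\ge2$, consecutive vectors $e_j$ are almost surely linearly independent.

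**Lemma 4.1.** *Consider a method with $N<T$ evaluations, applied to (3.2). There is a pair $(\hat x,\hat y)$, depending only on $e_0,\dots,e_{T-1}$ and the random seed, that equals the output of the method except with probability at most $Np_0+C_2N/T$.*

*Proof.* Define an idealized run as follows. Evaluations at $t=0$ are answered correctly, and these answers do not depend on the random problem. Suppose that the $i$th evaluation is at $(x,t)$ with $t>0$, and put $u=x/t$ and $r=\|u-z\|$. If $r\le r_i$, answer correctly. If $r>r_i$, answer as though $\psi$ were zero. Let $(\hat x,\hat y)$ be the output of this run.

By Lemma 3.3(a) and induction, the $i$th evaluation point of the idealized run depends only on the seed and $e_0,\dots,e_{i-1}$. Its output depends only on the seed and $e_0,\dots,e_N$. By Lemma 3.3(b), the $i$th answer can be wrong only if

$$r>r_i\quad\text{and}\quad\angle(u-z,e(r))\le C_1/T. \tag{4.1}$$

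If no answer is wrong, the idealized and true runs coincide. It therefore suffices to bound the probability of (4.1) by $p_0+C/T$.

Condition on the seed and on $e_0,\dots,e_{i-1}$. This fixes $u$, and we may assume that $r>r_i$. Then $e(r)$ depends only on $e_i,\dots,e_T$, whose distribution is unaffected by the conditioning. We use the following fact. The angle between a fixed point and a uniform point of $\mathbb S$ has density proportional to $\sin^{k-2}$, where $k=\dim\ker A\ge2$, and this density is bounded.

Suppose first that $r\le r_{T-1}$, or that we are in case (II). The distribution of $e(r)$ is invariant under the orthogonal group of $\ker A$, so it is uniform. The points of $\mathbb S$ within angle $C_1/T$ of $u-z$ all lie within angle $2C_1/T$ of any one of them. Hence (4.1) has probability at most $C/T$.

There remains case (I) with $r>r_{T-1}$. Since $z$ is in the relative interior of $P$, distinct vertices have distinct directions $e_v$. Let $\gamma_0>0$ be the least angle between two of them. At most one vertex satisfies $\angle(u-z,e_v)<\gamma_0/2$, and it is drawn with probability $p_0$.

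Condition on any other vertex, and put $\gamma=\angle(u-z,e_v)\ge\gamma_0/2$. By construction, $\angle(e(r),e_v)=\tau'\vartheta$, where $\tau'\in[0,1]$ is determined by $r$ and $\vartheta=\angle(e_{T-1},e_v)$. As $T-1\ge i$, the angle $\vartheta$ has bounded density. By the triangle inequality for angles, (4.1) requires

$$|\tau'\vartheta-\gamma|\le C_1/T.$$

For $T_0$ large we have $C_1/T\le\gamma_0/4$, so this is impossible unless $\tau'\ge\gamma_0/(4\pi)$. In that case it confines $\vartheta$ to an interval of length at most $C/T$, which has probability at most $C/T$. ∎

We may take $C_2\ge1$. The next theorem says that each evaluation tests essentially one vertex.

**Theorem 4.1.** *Let Assumption 2.1 hold. There are positive constants $\kappa_1,\kappa_2,C_2,T_0$, depending only on $(A,b)$, with the following property. For each integer $T\ge T_0$ there is a probability distribution on $\mathcal F_\mu(A,b)$ such that, for every $h\in(0,1]$, the output $(x,y)$ of every method with $N$ evaluations satisfies*

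$$\Pr\big[\|x-x^*(h)\|\le\kappa_2h\big]\le\frac{N+1}{|V|}+\frac{C_2N}T, \tag{4.2}$$

$$\Pr\big[\eta(x,y,h)\le\kappa_1T^{-7}h^2\big]\le\frac{N+\frac12}{|V|}+\frac{C_2N}T. \tag{4.3}$$

*Proof.* Use distribution (I), which is supported in $\mathcal F_\mu(A,b)$ by Proposition 3.1. The bounds are trivial for $N\ge T$, so let $N<T$. Let $3\kappa_2$ be the least distance between two vertices, and take $T_0\ge\max\{1/\kappa_2,1/r_0\}$.

Condition on the seed and on $e_0,\dots,e_{T-1}$. This fixes the pair $(\hat x,\hat y)$ of Lemma 4.1 and leaves $2|V|$ equally likely values of $(v,\iota)$. At most one vertex lies within $\kappa_2$ of $u=\hat x/h$. Together with Lemma 4.1, this proves (4.2).

For (4.3), it suffices to show that $\eta(\hat x,\hat y,h)\le\epsilon:=\kappa_1T^{-7}h^2$ holds for at most one value of $(v,\iota)$. By Proposition 3.2, only one vertex $v$ is possible. Suppose that the inequality holds for this vertex and both values of $\iota$. The two gradients $\nabla f(\hat x,h)$ are then within $\epsilon$ of $\hat y$, so they differ by at most $2\epsilon$.

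On the other hand, Proposition 3.2 shows that, in both problems, $\Psi$ is the identity near $u$ and $\beta'(\ell(u))=1$. Only the last term of (3.1) depends on $\iota$. Since $\|u-v\|\le1/T$, its gradient at $u$ is $\nu+O(1/T)$. The two vectors $\nu$ differ by at least $1/(16\sqrt m)$, because $v$ has a zero component. The two gradients of $f$ therefore differ by at least

$$\kappa_0T^{-6}h^2\Big(\frac1{16\sqrt m}-\frac CT\Big).$$

For $T_0$ large this exceeds $2\epsilon$, a contradiction. ∎

Without a common modulus, the tangent of the path need not be a vertex of $P$, and there is no finite list of candidates to test.

**Theorem 4.2.** *Let Assumption 2.1 hold. There is a constant $\kappa>0$, depending only on $(A,b)$, with the following property. For each $N\ge1$ there is a probability distribution on $\mathcal F(A,b)$ such that, for every $h\in(0,1]$, the output of every method with $N$ evaluations satisfies both*

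$$\|x-x^*(h)\|>\kappa h\qquad\text{and}\qquad\eta(x,y,h)>\kappa N^{-7}h^2$$

*with probability at least $1/2$.*

*Proof.* Use distribution (II). Choose $\kappa_3>0$ so that every closed ball of radius $\kappa_3$ contains $v$ with probability at most $1/4$. Let $T=KN$, where $K$ is a fixed integer with $K\ge\max\{T_0,4C_2,1/\kappa_3\}$.

The vector $\hat x$ of Lemma 4.1 is independent of $v$. Hence

$$\Pr[\|x-hv\|\le\kappa_3h]\le\tfrac14+C_2/K\le\tfrac12.$$

On the complementary event, $\|x/h-v\|>1/T$, and Proposition 3.2 gives $\eta(x,y,h)>\kappa_1K^{-7}N^{-7}h^2$. ∎

In both theorems the distribution is independent of the method and of $h$. Shortening the step therefore does not help.

## 5. An enumeration method

We now show that the count in Theorem 4.1 is attained. The method is the enumeration of [13, Section 5.2], specialized to (1.1) and restricted to the subsets compatible with the SOSC. It is defined for any $H$ and $q$, including indefinite $H$.

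### 5.1. Admissible sets

Let $\mu>0$ be given. For an index set $\mathcal S$ with $[H]_{\mathcal S}\succeq\frac\mu2I$, define $d^{\mathcal S}$ by $[d^{\mathcal S}]_{\mathcal S}=[H]_{\mathcal S}^{-1}[q]_{\mathcal S}$, with all other components zero. The empty set is allowed and gives the zero vector. We call $\mathcal S$ *admissible* if $d^{\mathcal S}$ solves (2.2). Let $\mathcal D$ be the set of vectors $d^{\mathcal S}$ with $\mathcal S$ admissible.

Always $|\mathcal D|\le2^m$. If $H$ is positive definite, $\mathcal D$ has at most one element. For the models of Section 2 with $\mu=\mu(A,b)$, we have $\mathcal D=V$. Indeed, an admissible set gives a point of $P$ supported on independent columns of $A$, which is a vertex. Conversely, the support of each vertex is admissible by (2.3).

### 5.2. Statement of the algorithm

**Algorithm 5.1** Correcting every admissible predictor.

1. For each $d\in\mathcal D$, evaluate $\tilde y=\nabla f(hd,h)$ and $\tilde H=\nabla^2f(hd,h)$.
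2. For each admissible $\mathcal S$, take the values $\tilde y,\tilde H$ found for $d^{\mathcal S}$. Set $[\Delta x]_{\mathcal S}=-[\tilde H]_{\mathcal S}^{-1}[\tilde y]_{\mathcal S}$, with the other components zero. Let
$$x^{\mathcal S}=hd^{\mathcal S}+\Delta x,\qquad y^{\mathcal S}=\tilde y+\tilde H\Delta x.$$
3. Return a pair $(x^{\mathcal S},y^{\mathcal S})$ for which $\|\min(x^{\mathcal S},y^{\mathcal S})\|$ is least.

The method makes $|\mathcal D|$ evaluations, all of which can be made in parallel.

## 6. Convergence

**Theorem 6.1.** *Let Assumption 1.1 hold, and suppose that the SOSC holds with modulus $\mu$ at $t=0$ and at $t=h$. There are constants $h_0,C>0$, depending only on $H$, $q$ and $\mu$, such that for $h\le h_0$ Algorithm 5.1 is well defined and returns a pair with $\eta(x,y,h)\le Ch^4$.*

*Proof.* In this proof, constants depend only on $H$, $q$ and $\mu$. For $x=x^*(t)$ we have $x^T\nabla f(x,t)=0$, and the SOSC at $0$ gives $x^THx\ge\mu\|x\|^2$. By (2.1),

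$$\mu\|x\|\le t\|q\|+\tfrac12(\|x\|^2+t^2).$$

So $\|x^*(t)\|\le\mu$ implies $\|x^*(t)\|\le Kt$, where $K=(2\|q\|+1)/\mu$. Take $h_0<\mu/K$. Continuity of the path then gives $\|x^*(t)\|\le Kt$ on $[0,h_0]$.

Let $\mathcal S_*=\operatorname{supp}x^*(h)$. We claim that this set is admissible. The SOSC at $h$ gives $[\nabla^2f(x^*(h),h)]_{\mathcal S_*}\succeq\mu I$. Hence $[H]_{\mathcal S_*}\succeq\frac\mu2I$ for small $h_0$. Since $[y^*(h)]_{\mathcal S_*}=0$, (2.1) gives

$$x^*(h)=hd^{\mathcal S_*}+O(h^2),\qquad y^*(h)=h(Hd^{\mathcal S_*}-q)+O(h^2). \tag{6.1}$$

All components of $d^{\mathcal S_*}$ and $Hd^{\mathcal S_*}-q$ are therefore at least $-Ch$. There are finitely many index sets, so these components are nonnegative once $h_0$ is small. Complementarity holds by the definition of $d^{\mathcal S_*}$, and the claim follows.

For every admissible $\mathcal S$ we have $\tilde H=H+O(h)$ and $[\tilde y]_{\mathcal S}=O(h^2)$. Thus $[\tilde H]_{\mathcal S}\succeq\frac\mu4I$ for small $h_0$, and $\Delta x=O(h^2)$. Consequently,

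$$\|\nabla f(x^{\mathcal S},h)-y^{\mathcal S}\|\le\tfrac12\|\Delta x\|^2=O(h^4). \tag{6.2}$$

For $\mathcal S=\mathcal S_*$, expanding $\nabla f(\cdot,h)$ about $hd^{\mathcal S}$ and using (6.1) gives

$$y^*(h)-y^{\mathcal S}=\tilde H\big(x^*(h)-x^{\mathcal S}\big)+O(h^4).$$

The left side vanishes on $\mathcal S$, and $x^*(h)-x^{\mathcal S}$ is supported in $\mathcal S$. Both differences are therefore $O(h^4)$. So the least value in Step 3 is $O(h^4)$, and (6.2) completes the proof. ∎

Define the optimal worst-case residual

$$\mathcal E_N(h)=\inf_{\text{methods with }N\text{ evaluations}}\ \ \sup_{f\in\mathcal F_\mu(A,b)}\mathbb E\,\eta(x,y,h),$$

where the expectation is over the random seed.

**Corollary 6.1.** *Under Assumption 2.1, as $h\to0$,*

$$\mathcal E_N(h)=\Theta(h^2)\quad\text{if }0\le N<|V|,\qquad\qquad \mathcal E_N(h)=O(h^4)\quad\text{if }N\ge|V|,$$

*with constants depending only on $(A,b)$. For a suitable model with $m$ constraints, the threshold $|V|$ equals $M(m)$.*

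*Proof.* The uncorrected predictor $(hz,0)$ has residual $O(h^2)$, and Theorem 6.1 gives the bound for $N\ge|V|$. If $N\le|V|-1$, apply (4.3) with a fixed $T\ge\max\{T_0,4C_2|V|^2\}$. The residual exceeds $\kappa_1T^{-7}h^2$ with probability at least $1/(4|V|)$. Hence its expectation is at least $\kappa h^2$ for some $f$ in the class. The last statement is Lemma 2.1. ∎

In particular, a machine that makes $p$ evaluations at a time needs exactly $\lceil|V|/p\rceil$ rounds to improve the order of the worst-case residual.

For the larger class, the factor $N^{-7}$ in Theorem 4.2 cannot be replaced by one that decays more slowly than $N^{-2/3}$. This follows from the usual analysis of cubic regularization [5, 16], started at a predictor.

**Theorem 6.2.** *Let Assumption 2.1 hold. There are constants $h_0,C>0$, depending only on $(A,b)$, such that for $h\le h_0$ and $0<\epsilon\le h^2$, a deterministic method with at most $C(h^2/\epsilon)^{3/2}$ evaluations attains $\eta(x,y,h)\le\epsilon$ for every $f\in\mathcal F(A,b)$.*

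*Proof.* Let $X=\{x\ge0:\|x\|\le\mu/2\}$ and $x_0=hz$, which lies in $X$ for small $h_0$. Taylor's theorem gives

$$|f(x,h)-f_0(x,h)|\le\tfrac14(\|x\|^3+h^3).$$

Thus $f(x_0,h)\le Ch^3$, and by (2.3), $f(x,h)\ge\frac\mu8\|x\|^2-Ch^2$ on $X$. Any $x\in X$ with $f(x,h)\le f(x_0,h)$ therefore satisfies $\|x\|\le Ch<\mu/2$. Since $f_0\ge0$, it also satisfies $f(x,h)\ge-Ch^3$.

Let $x_{j+1}=x_j+\Delta x_j$, where $\Delta x_j$ is a global minimizer of

$$G_j(p)=\nabla f(x_j,h)^Tp+\tfrac12p^T\nabla^2f(x_j,h)p+\tfrac13\|p\|^3$$

subject to $x_j+p\in X$. As $G_j(\Delta x_j)\le0$, we have

$$f(x_{j+1},h)\le f(x_j,h)-\tfrac16\|\Delta x_j\|^3.$$

The norm constraint is therefore inactive. So $y_{j+1}=\nabla G_j(\Delta x_j)$ satisfies $\min(x_{j+1},y_{j+1})=0$, and $\eta(x_{j+1},y_{j+1},h)\le\frac32\|\Delta x_j\|^2$.

Stop when this bound is at most $\epsilon$. Each earlier step reduces $f$ by at least $\kappa\epsilon^{3/2}$, and the total reduction is at most $Ch^3$. The bound on the number of evaluations follows. ∎

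## 7. Examples

### 7.1. Problem 1: A well-conditioned model

The constant in the residual lower bound is small, because the hard problems have multipliers of order $T^{-6}t^2$. The error in the primal solution carries no such factor.

Let $m=2k$, $A=(I\ \ I)$ and $b=k^{-1/2}(1,\dots,1)^T$. Then $P$ is a $k$-dimensional cube whose vertices have norm one, and $\mu=1$ and $\|H\|=2$. For the problems of distribution (I), the warm start $x=0$ has error exactly $h$.

**Corollary 7.1.** *Let $k\ge8$ and $h\in(0,1]$. Suppose that, for every $f\in\mathcal F_\mu(A,b)$, a method with $N$ evaluations attains $\|x-x^*(h)\|\le h/2$ with probability at least $1/2$. Then $N\ge2^{k-2}$.*

*Proof.* Take $z$ to be the center of the cube and use distribution (I). Then $v-z=(\xi,-\xi)/(2\sqrt k)$ with $\xi$ uniform on $\{-1,1\}^k$, and $\|v-z\|^2=\frac12$.

Condition on the vector $\hat x$ of Lemma 4.1, and write $\hat x/h=z+r\omega$ with $r\ge0$ and $\|\omega\|=1$. Since

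$$\|\hat x/h-v\|^2=r^2-2r\,\omega^T(v-z)+\tfrac12,$$

an error of at most $h/2$ requires $\omega^T(v-z)\ge\frac12$. This inner product is a sum of independent signs whose squared coefficients add up to at most $1/(2k)$. By Hoeffding's inequality, the event has probability at most $\exp(-k/4)<\frac14$. Lemma 4.1 now gives

$$\tfrac12\le\tfrac14+N2^{-k}+C_2N/T.$$

Letting $T\to\infty$ proves the result. ∎

### 7.2. Problem 2: Three variables

Let $f_0(x,t)=\frac12([x]_1+[x]_2+[x]_3-t)^2$. Then $P$ is a triangle and $\mu=1$. In the class $\mathcal F_\mu$, three evaluations are necessary and sufficient for a worst-case expected residual $o(h^2)$. In the class $\mathcal F$, no bounded number is sufficient, by Theorem 4.2.

The corrector test in [13, (5.7)] asks that the residual be at most the predictor's residual to the power $1+\gamma$. Starting from the exact solution, this requires a residual $O(h^{2+2\gamma})$. By Theorem 4.2, guaranteeing this throughout $\mathcal F$ with probability greater than $1/2$ costs at least $\kappa h^{-2\gamma/7}$ evaluations for small $h$. The worst-case cost of passing the test thus grows as the step is shortened.

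### 7.3. Sensitivity to smoothness

The bounds on the primal error do not depend on the limited smoothness of (3.2). Replace $t^3$ there by $\exp(-1/t)$. Then $f$ is $C^\infty$, although its Hessian is now Lipschitz only on bounded sets. All derivatives of $f-f_0$ vanish at $t=0$.

Lemma 3.4 holds for every $\theta>0$, so the primal path and the second-order conditions are unchanged. Lemma 3.3 concerns whole neighborhoods, so Lemma 4.1 remains valid when an evaluation returns derivatives of every order. Hence (4.2) and the primal bounds of Theorem 4.2 and Corollary 7.1 hold for these problems with such evaluations. We make no such claim for the residual bounds.

## 8. Conclusion and future work

The failure of the SSOSC at a single parameter value can raise the cost of an accurate homotopy step from one evaluation to exponentially many. This happens under the LICQ, with a fixed SOSC modulus, and along a unique straight path. For the classes $\mathcal F_\mu(A,b)$, correcting every vertex predictor is exactly optimal for improving the order of the residual. The work can be shared among processors, as proposed in [13], but in the worst case it cannot be reduced. Under the pointwise SOSC alone, no enumeration of bounded size is enough.

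Three questions remain open. For indefinite $H$ with a fixed modulus, Theorem 6.1 gives an upper bound of $2^m$ evaluations, and we do not know whether more than $M(m)$ can be needed. For $\mathcal F(A,b)$, we have only placed the exponent of $h^2/\epsilon$ between $1/7$ and $3/2$. Finally, our problems have unique multipliers, so they do not decide whether the separate enumeration of extremal multipliers in [13, Section 5.1] is necessary.
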